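\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Top}{\mathbf{Top}}
\newcommand{\w}{\omega}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}

\title[Joint Optimality and a Sorted AA]{Joint Optimality for Loss Aggregations\\ and a Sorted Aggregating Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

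\begin{document}

\begin{abstract}
In learning under expert advice, the attainable bounds are known exactly when losses are aggregated by one quasi-sum fixed in advance. We extend this optimality theorem in two ways. For any finite family of quasi-sums we characterize, up to arbitrarily small slack, the bounds that one learner can meet together. We then give up associativity. For bounded losses we determine the best factor within which one learner can compete under all monotone Schur-convex aggregations at once, including all symmetric norms and the conditional value at risk. A variant of the Aggregating Algorithm that sorts its weights comes arbitrarily close to this factor, with an overhead independent of time and logarithmic in the number of experts. The factor is $2$ for the absolute loss and $4$ for the square and Brier losses. For the log-loss no finite factor exists.
\end{abstract}

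\maketitle
\tableofcontents

\section{Introduction}

How good a sequence of predictions looks depends on how its losses are combined. \citet{cdw2024} derive from four axioms that the combination should be a quasi-sum,
\[
\Q^u(x_1,\dots,x_T)=u^{-1}\Big(\sum_{t=1}^T u(x_t)\Big).
\]
Their optimality theorem, obtained from that of \citet{vovk1998} by a change of variables, identifies the constants $c$ and $a$ for which a learner with losses $x$ can guarantee
\begin{equation}\label{eq:source}
\Q^u(x)\le u^{-1}\big(c\,u(\Q^u(y))+a\ln n\big)
\end{equation}
against the losses $y$ of each of $n$ experts. The theorem concerns a single aggregation, which is known to the learner and is associative. A published forecast, however, is judged by many users with different attitudes to large losses. Some of them use criteria that are not associative, such as the average of the worst five percent of the losses. This paper removes both restrictions.

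First, we consider $m$ bounds of the form \eqref{eq:source}, each with its own generator and constants, and with a prior on the experts. We give a condition on a single round that is necessary and sufficient for one learner to meet them all, up to arbitrarily small slack (Theorem~\ref{thm:joint}). No convexity, properness or mixability is assumed. The case $m=1$ yields the known optimality theorem. For $m=2$ we show that the slack is unavoidable.

Second, we replace associativity by aversion to uneven losses. With each loss function $\lambda\le1$ we associate a number $\kappa(\lambda)\in[1,\infty]$. For every $C>\kappa(\lambda)$, our Sorted Aggregating Algorithm guarantees
\[
\A(x_1/C,\dots,x_T/C)\le\A(y_1,\dots,y_T,\underbrace{1,\dots,1}_{O(\ln n)})
\]
at all times, against all experts and for all monotone Schur-convex aggregations $\A$ (Theorem~\ref{thm:sorted}). For $1\le C<\kappa(\lambda)$ every learner fails by an amount linear in $T$ (Theorem~\ref{thm:lower}). Finally, we compute $\kappa(\lambda)$ for the usual metric losses and for all bounded, symmetric, strictly proper losses that vanish on perfect predictions.

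The nearest earlier result on several criteria is due to \citet{chernov2009}; see also \citet{chernov2010}. They obtain regret $\ln(mn)/\eta_j$ simultaneously for $m$ losses that are proper and $\eta_j$-mixable, and in that case their bound is sharper than ours. Recent work on U-calibration and omniprediction also concerns proper losses \citep{frongillo2026,liu2026}. Proper losses agree on the best prediction for each distribution of outcomes. The distorted losses $u\circ\lambda$ generally do not, which is why a trade-off appears. Obstacles to vanishing regret were found for pairs of losses by \citet{blum2020} and for risk-adjusted criteria by \citet{evendar2006}. Using majorization to serve many objectives at once is an idea from offline optimization \citep{goel2006,han2022}. We know of no earlier online characterization of either kind given here.

\section{The Aggregating Algorithm for one quasi-sum}

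A \emph{game} $(\Omega,\Gamma,\lambda)$ has a non-empty set $\Omega$ of outcomes, a non-empty compact space $\Gamma$ of predictions, and a loss $\lambda\colon\Omega\times\Gamma\to[0,\infty]$ that is continuous in the prediction. It is \emph{regular} if some prediction has finite loss on every outcome and none has zero loss on every outcome.

The environment announces a finite pool $\Theta$ of $n$ experts and a strictly positive prior $P_0$ on it. In each round $t=1,2,\dots$
\begin{enumerate}
\item the environment reveals predictions $\xi_t(\theta)\in\Gamma$ for $\theta\in\Theta$,
\item the learner predicts $\g_t\in\Gamma$,
\item the environment, having seen $\g_t$, picks $\w_t\in\Omega$.
\end{enumerate}
We write $x_t\defeq\lambda(\w_t,\g_t)$ and $y_t(\theta)\defeq\lambda(\w_t,\xi_t(\theta))$. As in \citet{vovk1998}, distributions on $\Gamma$ are finitely supported. The point mass at $\g$ is $\delta_\g$, and $[m]=\{1,\dots,m\}$.

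A \emph{generator} is an increasing bijection $u$ of $[0,\infty)$, extended by $u(\infty)=\infty$. An \emph{objective} is a triple $(u,c,a)$ of a generator and two positive numbers. Its learning rate is $\eta\defeq c/a$. Put
\[
L_T\defeq\sum_{t=1}^Tu(x_t),\qquad
B_T(\theta)\defeq c\sum_{t=1}^Tu(y_t(\theta))+a\ln\frac1{P_0(\theta)}.
\]
For the uniform prior, $L_T\le B_T(\theta)$ is the bound \eqref{eq:source}. The \emph{pseudo-prediction} of a distribution $\mu$ on $\Gamma$ is
\[
\psi^\mu(\w)\defeq-a\ln\sum_\xi\mu(\xi)e^{-\eta u(\lambda(\w,\xi))}.
\]
It is measured on the scale of $u$ and includes the factor $c$. The objective is \emph{realizable} if for every $\mu$ some $\g$ satisfies $u(\lambda(\cdot,\g))\le\psi^\mu$. The loss $u\circ\lambda$ is \emph{$\eta$-mixable} if $(u,1,1/\eta)$ is realizable.

The Aggregating Algorithm (AA) of \citet{vovk1990} keeps the weights $P_t(\theta)\defeq P_{t-1}(\theta)e^{-\eta u(y_t(\theta))}$. Let $\mu_t$ be the image under $\xi_t$ of the normalized weights $P_{t-1}$.\footnote{If all weights vanish, then $B_T(\theta)=\infty$ for every $\theta$ from then on, and $\mu_t$ may be chosen freely.} We need the standard bound on its pseudo-predictions.

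\begin{lemma}[Bound for Pseudo-Predictions]\label{lem:apa}
For all $T$ and $\theta$ we have $\sum_{t=1}^T\psi^{\mu_t}(\w_t)\le B_T(\theta)$.
\end{lemma}
\begin{proof}
The $t$-th term is $-a\ln\big(\sum_{\theta'}P_t(\theta')/\sum_{\theta'}P_{t-1}(\theta')\big)$. The sum telescopes to $-a\ln\sum_{\theta'}P_T(\theta')\le-a\ln P_T(\theta)=B_T(\theta)$.
\end{proof}

So a realizable objective can be met. The converse is the theorem that we extend.

\begin{theorem}[{\citealp{vovk1998}; \citealp[Section 6.2]{cdw2024}}]\label{thm:known}
In a regular game, some learner guarantees \eqref{eq:source} for all pools, times and experts if and only if $(u,c,a)$ is realizable.
\end{theorem}

The cited papers write the condition as $c\ge c(\eta')$ and $a\ge c(\eta')/\eta'$ for some $\eta'$, where $c(\eta')$ is the least $c'$ for which $(u,c',c'/\eta')$ is realizable. The two forms agree because $\psi^\mu$ is non-decreasing in $c$ and in $a$.

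\section{An Aggregating Algorithm for several quasi-sums}

Fix objectives $(u_j,c_j,a_j)$ for $j\in[m]$. A subscript $j$ marks the quantities of the $j$-th objective, and $\lambda_j\defeq u_j\circ\lambda$. We do not ask one prediction to improve on all $m$ pseudo-predictions. We only ask it to do so on a prescribed average.

\begin{definition}[Joint Realizability]\label{def:joint}
The objectives are \emph{jointly realizable} if for all $\alpha_1,\dots,\alpha_m>0$ and all distributions $\mu_1,\dots,\mu_m$ on $\Gamma$ there is $\g\in\Gamma$ with
\begin{equation}\label{eq:joint}
\sum_{j=1}^m\alpha_j\lambda_j(\w,\g)\le\sum_{j=1}^m\alpha_j\psi_j^{\mu_j}(\w)\qquad\text{for all }\w\in\Omega.
\end{equation}
\end{definition}

The learner will raise the weight of those objectives on which it is behind. This device comes from approachability \citep{blackwell1956,lee2022}, and the update we use is the Prod rule of \citet{cesa2007}. For $\eps\in(0,1]$ set
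\[
\rho\defeq\frac{\eps}{1+\eps},\qquad\beta\defeq\ln(1+\rho)\ge\frac{\rho}{1+\rho}\ge\frac\eps3.
\]

\begin{lemma}\label{lem:prod}
For $X,Y\in[0,1]$ we have $\ln\big(1+\rho(X-Y)\big)\ge\beta\big(X-(1+\eps)Y\big)$.
\end{lemma}
\begin{proof}
Bernoulli's inequality gives
\[
1+\rho(X-Y)\ge(1+\rho X)(1-\rho Y)\ge(1+\rho)^X(1-\rho)^Y.
\]
It also gives $(1+\rho)^{1+\eps}\ge1+\eps=(1-\rho)^{-1}$, so $\ln(1-\rho)\ge-(1+\eps)\beta$.
\end{proof}

If $\lambda$ is bounded by $\Lambda\in(0,\infty)$, then $\lambda_j$ and every $\psi_j^\mu$ take values in $[0,M_j]$, where $M_j\defeq\max\{1,c_j\}\,u_j(\Lambda)$.

\begin{algorithm}[ht]
\caption{Joint Aggregating Algorithm}\label{alg:joint}
\KwData{Bounded game, jointly realizable objectives, prior $P_0$, $\eps\in(0,1]$.}
\KwResult{Predictions $(\g_t)$.}
Set $W_{j,0}\defeq1$ for all $j$\;
\For{every $t$}{
(1) Compute $\mu_{j,t}$ from the AA weights of each objective $j$\;
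(2) Predict $\g_t$ satisfying \eqref{eq:joint} for $\alpha_j=W_{j,t-1}/M_j$ and $\mu_j=\mu_{j,t}$\;
(3) Put $X_{j,t}\defeq\lambda_j(\w_t,\g_t)/M_j$ and $Y_{j,t}\defeq\psi_j^{\mu_{j,t}}(\w_t)/M_j$\;
(4) Update $W_{j,t}\defeq W_{j,t-1}\big(1+\rho(X_{j,t}-Y_{j,t})\big)$\;
}
\end{algorithm}

\begin{lemma}[Bound for the Joint AA]\label{lem:upper}
Let the objectives be jointly realizable and let $\eps\in(0,1]$. The following guarantees hold for all pools, priors, $T$, $j$ and $\theta$.
\begin{enumerate}[(a)]
\item If $\lambda$ is bounded, Algorithm~\ref{alg:joint} guarantees
\begin{equation}\label{eq:strong}
L_{j,T}\le(1+\eps)B_{j,T}(\theta)+\frac{3M_j\ln m}{\eps}.
\end{equation}
\item If $\sup_\w\lambda(\w,\g_0)<\infty$ for some $\g_0\in\Gamma$, then there are a constant $b$ and a learner that guarantees
\begin{equation}\label{eq:weak}
L_{j,T}\le(1+\eps)B_{j,T}(\theta)+\eps T+b.
\end{equation}
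\end{enumerate}
\end{lemma}
\begin{proof}
(a) Step (2) gives $\sum_jW_{j,t-1}(X_{j,t}-Y_{j,t})\le0$. Hence $\sum_jW_{j,t}$ never increases, and $W_{j,T}\le m$. By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:XY}
\sum_{t=1}^TX_{j,t}\le(1+\eps)\sum_{t=1}^TY_{j,t}+\frac{3\ln m}{\eps}.
\end{equation}
Multiply by $M_j$ and apply Lemma~\ref{lem:apa}.

(b) Let $\sigma,\zeta\in(0,1)$. Replace $\mu_{j,t}$ by $(1-\sigma)\mu_{j,t}+\sigma\delta_{\g_0}$ and call the resulting pseudo-prediction $\psi'_{j,t}$. It satisfies
\begin{align*}
\psi'_{j,t}&\le\psi_j^{\mu_{j,t}}-a_j\ln(1-\sigma),\\
\psi'_{j,t}&\le H\defeq\max_i\Big(c_i\sup_\w\lambda_i(\w,\g_0)-a_i\ln\sigma\Big).
\end{align*}
In Step (2) use $\alpha_j=p_j+\zeta$, where $p_j\defeq W_{j,t-1}/\sum_iW_{i,t-1}$. Then
\[
\sum_j(p_j+\zeta)\lambda_j(\w_t,\g_t)\le\sum_jp_j\big(\psi'_{j,t}(\w_t)+\zeta mH\big)\le(1+\zeta m)H.
\]
Let $M\defeq(1+\zeta m)H/\zeta$. In Step (3) use $X_{j,t}=\lambda_j(\w_t,\g_t)/M$ and $Y_{j,t}=(\psi'_{j,t}(\w_t)+\zeta mH)/M$. Both lie in $[0,1]$, and $\sum_jp_j(X_{j,t}-Y_{j,t})\le0$. So \eqref{eq:XY} holds again, and
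\[
L_{j,T}\le(1+\eps)\Big(B_{j,T}(\theta)+T\big(\zeta mH-a_j\ln(1-\sigma)\big)\Big)+\frac{3M\ln m}{\eps}.
\]
Choosing first $\sigma$ and then $\zeta$ small enough gives \eqref{eq:weak}.
\end{proof}

Part (b) covers every regular game with finitely many outcomes, in particular the log-loss.

\section{Joint optimality for quasi-sums}

\subsection{Choosing outcomes and experts}
To defeat the learner, the environment needs outcomes on which the learner falls behind the pseudo-predictions. It also needs experts for which Lemma~\ref{lem:apa} is nearly an equality. The outcomes come from compactness.

\begin{lemma}[Finitely Many Outcomes Suffice]\label{lem:finite}
Let $F\colon\Omega\times\Gamma\to[0,\infty]$ be continuous in $\g$ and let $G\colon\Omega\to[0,\infty]$. Suppose that no $\g$ satisfies $F(\cdot,\g)\le G$. Then there are $\delta>0$ and a finite set $\Omega_0\subseteq\Omega$, on which $G$ is finite, such that every $\g$ has an $\w\in\Omega_0$ with $F(\w,\g)>G(\w)+\delta$.
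\end{lemma}
\begin{proof}
The open sets $\{\g:F(\w,\g)>G(\w)+\delta\}$, for $\delta>0$ and $G(\w)<\infty$, cover $\Gamma$. Take a finite subcover and its smallest $\delta$.
\end{proof}

The experts are drawn at random, as they are in \citet{vovk1998}. The argument is the random coding method of rate-distortion theory \citep{shannon1959}. For a function $R$ on outcomes, write $R_T\defeq\sum_{t\le T}R(\w_t)$.

\begin{lemma}[Covering by Experts]\label{lem:cover}
Fix an objective $(u,c,a)$, a distribution $\mu$, and a finite set $\Omega_0$ on which $\psi^\mu$ is finite. There are functions $D,R\colon\Omega_0\to[0,\infty)$ with $\psi^\mu=cD+aR$ on $\Omega_0$ and the following property. For every $\sigma>0$ there are $T_0$ and experts $k=1,2,\dots$, each a fixed sequence of predictions, such that for all $T\ge T_0$ and $\w_1,\dots,\w_T\in\Omega_0$ some $k$ satisfies
\[
\ln k\le R_T+\sigma T\qquad\text{and}\qquad\sum_{t=1}^Tu(y_t(k))\le D_T+\sigma T.
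\]
\end{lemma}
\begin{proof}
Let $\ell\defeq u\circ\lambda$. For $\w\in\Omega_0$ put
\[
Z(\w)\defeq\sum_\xi\mu(\xi)e^{-\eta\ell(\w,\xi)}>0,\qquad
\nu_\w(\xi)\defeq\frac{\mu(\xi)e^{-\eta\ell(\w,\xi)}}{Z(\w)}.
\]
The function $\ell(\w,\cdot)$ is finite on the support of $\nu_\w$. Let $D(\w)$ be its mean under $\nu_\w$, and let $V>0$ bound its variance for all $\w\in\Omega_0$. Set $R\defeq-\ln Z-\eta D$. Then $R(\w)$ is the Kullback--Leibler divergence of $\nu_\w$ from $\mu$, so $R\ge0$. Also $\psi^\mu=-a\ln Z=cD+aR$.

Fix $\w_1,\dots,\w_T$. Let $E$ be the set of sequences $(\xi_1,\dots,\xi_T)$ from the support of $\mu$ with $|\sum_t\ell(\w_t,\xi_t)-D_T|\le\sqrt{2VT}$. By Chebyshev's inequality, $E$ has probability at least $1/2$ under $\bigotimes_t\nu_{\w_t}$. On $E$,
\[
\prod_t\frac{\mu(\xi_t)}{\nu_{\w_t}(\xi_t)}
=\exp\Big(-R_T+\eta\sum_t\ell(\w_t,\xi_t)-\eta D_T\Big)\ge e^{-R_T-\eta\sqrt{2VT}}.
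\]
Hence $\mu^{\otimes T}(E)\ge\frac12e^{-R_T-\eta\sqrt{2VT}}$.

Draw all predictions $\xi_t(k)$ independently from $\mu$. At least $\frac12e^{R_T+\sigma T}$ indices $k$ satisfy $\ln k\le R_T+\sigma T$. The probability that none of them produces a sequence in $E$ is at most $q_T\defeq\exp\big(-\frac14e^{\sigma T-\eta\sqrt{2VT}}\big)$. Choose $T_0\ge2V/\sigma^2$ with $\sum_{T\ge T_0}|\Omega_0|^Tq_T<1$. By the union bound, some draw works for all $T\ge T_0$ and all outcome sequences.
\end{proof}

\subsection{The optimality theorem}

\begin{theorem}[Joint Optimality]\label{thm:joint}
Suppose that some prediction has bounded loss. For objectives $(u_j,c_j,a_j)$, $j\in[m]$, the following are equivalent.
\begin{enumerate}[(i)]
\item The objectives are jointly realizable.
\item For every $\eps\in(0,1]$ there are a constant $b$ and a learner that guarantees \eqref{eq:weak} for all pools, priors, $T$, $j$ and $\theta$.
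\end{enumerate}
If $\lambda$ is bounded, both are equivalent to
\begin{enumerate}[(i),start=3]
\item For every $\eps\in(0,1]$ some learner guarantees the time-independent bound \eqref{eq:strong} for all pools, priors, $T$, $j$ and $\theta$.
\end{enumerate}
The implication from (ii) to (i) holds in every game. If $m=1$, or if each $\lambda_j$ is $\eta_j$-mixable, it needs (ii) only for uniform priors.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper}, (i) implies (ii) and, for bounded $\lambda$, (iii). Clearly (iii) implies (ii). It remains to refute (ii) when (i) fails.

Suppose that \eqref{eq:joint} has no solution for some $\alpha_j$ and $\mu_j$, scaled so that $\sum_j\alpha_j=1$. Apply Lemma~\ref{lem:finite} to the two sides of \eqref{eq:joint} to get $\Omega_0$ and $\delta$. All $\psi_j^{\mu_j}$ are bounded on $\Omega_0$, say by $\bar\psi$. The environment answers each $\g_t$ with an outcome $\w_t\in\Omega_0$ on which \eqref{eq:joint} fails by more than $\delta$. Put $\Psi_{j,T}\defeq\sum_{t\le T}\psi_j^{\mu_j}(\w_t)$. Summing over the rounds shows that, at every time $T$,
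\begin{equation}\label{eq:behind}
L_{j,T}>\Psi_{j,T}+\delta T\qquad\text{for some }j.
\end{equation}
We will exhibit plays with arbitrarily large $T$ in which
\begin{equation}\label{eq:tight}
\min_\theta B_{j,T}(\theta)\le\Psi_{j,T}+\delta T/2\qquad\text{for every }j.
\end{equation}
This suffices. Indeed, \eqref{eq:weak}, \eqref{eq:behind} and \eqref{eq:tight} give $\delta T/2<\eps(\bar\psi+\delta/2+1)T+b$, which is false for small $\eps$ and large $T$.

Choose $\sigma>0$ with $(c_j+2a_j)\sigma\le\delta/2$ for all $j$. Apply Lemma~\ref{lem:cover} to each objective $j$ and $\mu_j$. We obtain functions $D_j,R_j$ and experts $(j,k)$, $k\ge1$. Let $\bar R$ bound all $R_j$.

\emph{General case.} Fix a large $T$. Let $N\defeq\lceil e^{(\bar R+\sigma)T}\rceil$ and $H_N\defeq\sum_{k\le N}1/k$. Use the pool $[m]\times[N]$ with the prior $P_0(j,k)=1/(mkH_N)$. Since $H_N=O(T)$, we have $\ln(mH_N)\le\sigma T$ for large $T$. For each $j$, the expert $(j,k)$ supplied by Lemma~\ref{lem:cover} has $k\le N$ and
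\[
B_{j,T}(j,k)\le c_j(D_{j,T}+\sigma T)+a_j(R_{j,T}+2\sigma T)\le\Psi_{j,T}+\delta T/2.
\]

\emph{One objective, uniform prior.} Use the first $n$ experts. Let $T$ be the last time at which $R_{1,T}+\sigma T\le\ln n$. Then $\ln n<R_{1,T}+\sigma T+\bar R+\sigma$, and so $T+1>\ln n/(\bar R+\sigma)$. For large $n$ it follows that $T$ is large and that $\ln n\le R_{1,T}+2\sigma T$. The expert supplied by Lemma~\ref{lem:cover} has $k\le n$, and the last display holds again.

\emph{Mixable losses, uniform prior.} For each $j$ there is $\xi_j\in\Gamma$ with $c_j\lambda_j(\cdot,\xi_j)\le\psi_j^{\mu_j}$. Use $m$ experts, the $j$-th of which always predicts $\xi_j$. Then $B_{j,T}(j)\le\Psi_{j,T}+a_j\ln m$, which gives \eqref{eq:tight} for large $T$.
\end{proof}

For $m=1$, joint realizability is realizability. Together with Lemma~\ref{lem:apa}, the theorem then yields Theorem~\ref{thm:known}.

\subsection{Convex mixable games}
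In convex mixable games the adversarial trade-off is the same as the trade-off in risk minimization with a known distribution.

\begin{corollary}[Offline Criterion]\label{cor:offline}
Let $\Omega$ be finite and $\Gamma\subset\mathbb R^d$ compact and convex. Let each $\lambda_j$ be finite, convex in the prediction and $\eta_j$-mixable. The objectives are jointly realizable if and only if every distribution $\pi$ on $\Omega$ has a $\g\in\Gamma$ with
\[
\E_\pi\lambda_j(\cdot,\g)\le c_j\min_{\xi\in\Gamma}\E_\pi\lambda_j(\cdot,\xi)\qquad\text{for all }j.
\]
\end{corollary}
\begin{proof}
By mixability it suffices to test \eqref{eq:joint} on point masses $\mu_j=\delta_{\xi_j}$. For probability vectors $\alpha$ and $\pi$ let
\[
h(\alpha,\pi,\g)\defeq\sum_j\alpha_j\E_\pi\big[\lambda_j(\cdot,\g)-c_j\lambda_j(\cdot,\xi_j)\big].
\]
By continuity in $\alpha$, joint realizability says that $\max_\alpha\min_\g\max_\pi h\le0$ for all $\xi_1,\dots,\xi_m$. Two applications of the minimax theorem turn this value into $\max_\pi\min_\g\max_\alpha h$. For fixed $\pi$ the worst $\xi_j$ is a minimizer of $\E_\pi\lambda_j$.
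\end{proof}

\begin{example}[Sum and Euclidean Norm]\label{ex:two}
Let $\Omega=\{0,1\}$, $\Gamma=[0,1]$ and $\lambda(\w,\g)=(\w-\g)^2$. Take $u_1(x)=x$, $u_2(x)=x^2$ and $a_j=2c_j$. Both $e^{-\lambda_j/2}$ are concave in $\g$, so both losses are $\frac12$-mixable and each objective alone allows $c_j=1$.

Now fix $c_1=1$. Let $p=\pi(1)\in(0,1)$, $q=1-p$ and $z=(p^{1/3}+q^{1/3})^3\in(1,4]$. The first objective forces $\g=p$ in Corollary~\ref{cor:offline}. For the second,
\[
\E_\pi\lambda_2(\cdot,p)=pq(1-3pq),\qquad\min_\xi\E_\pi\lambda_2(\cdot,\xi)=pq/z.
\]
Since $(z-1)^3=27pqz$, the ratio is $z-(z-1)^3/9$. It is largest at $z=1+\sqrt3$. So the objectives are jointly realizable exactly when $c_2\ge1+2/\sqrt3$.
\end{example}

\begin{remark}[The Slack Is Needed]
The factor $1+\eps$ cannot be removed from \eqref{eq:strong}, whatever the additive constant. In Example~\ref{ex:two} take $c_2=1+2/\sqrt3$, an extremal $p$, and the minimizer $\xi$ of $\E_\pi\lambda_2$. Let two experts always predict $p$ and $\xi$, and draw the outcomes independently from $\pi$. Suppose that $L_{j,T}\le B_{j,T}(\theta)+b$ always holds.

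Taking expectations for $j=1$ gives $\E\sum_t(\g_t-p)^2<\infty$. Hence $\sum_{t\le T}|\g_t-p|=o(\sqrt T)$ almost surely. As $\lambda_2$ is Lipschitz, the bound for $j=2$ gives $\limsup_T T^{-1/2}\sum_{t\le T}Z_t\le0$ almost surely, where $Z_t\defeq(\w_t-p)^4-c_2(\w_t-\xi)^4$. The $Z_t$ are independent and identically distributed with mean zero. They are not identically zero, since $p=c_2^{1/4}\xi$ and $1-p=c_2^{1/4}(1-\xi)$ would force $c_2=1$. This contradicts the central limit theorem.
\end{remark}

\section{Loss aggregation without associativity}

We now pass from finitely many quasi-sums to a whole class of aggregations. We keep monotonicity, drop associativity, and require that evening out the losses never does harm.

\begin{definition}[Risk-Averse Aggregations]\label{def:averse}
A function $\A\colon\bigcup_{N}[0,\infty)^N\to[0,\infty)$ is \emph{risk-averse} if it has the following properties.
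\begin{enumerate}[label=\textnormal{(S\arabic*)}]
\item \textbf{Monotonicity.} It is non-decreasing in each argument.
\item \textbf{Symmetry.} It does not depend on the order of its arguments.
\item \textbf{Neutral zero.} Appending an argument $0$ does not change it.
\item\label{ax:schur} \textbf{Schur-convexity.} It does not increase when two arguments move towards each other with their sum fixed.
\end{enumerate}
\end{definition}

\begin{example}
Every quasi-sum with a convex generator is risk-averse, and so is every symmetric monotone norm on finitely supported sequences. One such norm is $\Top_k$, the sum of the $k$ largest arguments, which is not associative for $k\ge2$. On $T\ge k$ losses, $\Top_k/k$ is the empirical conditional value at risk with tail mass $k/T$. Non-negative combinations and finite maxima of risk-averse aggregations are again risk-averse.
\end{example}

A classical fact reduces the whole class to one real parameter. We write $z_+=\max\{z,0\}$.

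\begin{lemma}[Comparison by Excess Losses]\label{lem:major}
Let $x$ and $y$ be finite sequences in $[0,\infty)$. If $\sum_i(x_i-\tau)_+\le\sum_i(y_i-\tau)_+$ for all $\tau\ge0$, then $\A(x)\le\A(y)$ for every risk-averse $\A$.
\end{lemma}
\begin{proof}
Pad the sequences with zeros to a common length. We have
\begin{equation}\label{eq:top}
\Top_k(x)=\min_{\tau\ge0}\Big(k\tau+\sum_i(x_i-\tau)_+\Big),
\end{equation}
with the minimum attained at the $k$-th largest entry. So $\Top_k(x)\le\Top_k(y)$ for all $k$, that is, $y$ weakly majorizes $x$. Non-decreasing Schur-convex functions preserve this order \citep[Theorem 3.A.8]{marshall2011}.
\end{proof}

\section{The Sorted Aggregating Algorithm}

In view of Lemma~\ref{lem:major}, we impose the analogue of joint realizability on the excess losses.

\begin{definition}[Universal Factor]\label{def:kappa}
The \emph{universal factor} $\kappa=\kappa(\lambda)$ is the infimum of all $C\ge1$ with the following property. For every finite family of triples $(\xi_i,\tau_i,\alpha_i)\in\Gamma\times[0,\infty)\times(0,\infty)$ there is $\g\in\Gamma$ such that, for all $\w\in\Omega$,
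\begin{equation}\label{eq:kappa}
\sum_i\alpha_i\big(\lambda(\w,\g)/C-\tau_i\big)_+\le\sum_i\alpha_i\big(\lambda(\w,\xi_i)-\tau_i\big)_+.
\end{equation}
If there is no such $C$, then $\kappa=\infty$.
\end{definition}

A finite infimum is attained. For a fixed family, the solution sets of \eqref{eq:kappa} with $C>\kappa$ are non-empty, closed and nested. They have a common point, which is a solution for $C=\kappa$. Rescaling the losses changes neither $\kappa$ nor the class of risk-averse aggregations, so a bounded loss may be assumed to satisfy $\lambda\le1$.

\subsection{Weights on experts and loss levels}
There is a continuum of thresholds $\tau$. Treating a grid of them as separate objectives would cost the logarithm of the size of the grid, which would have to grow with $T$. To avoid this, we give each expert a weight for every loss level $s\in[0,1)$ and keep these weights sorted. Their integral is then a convex function, which acts as that expert's current generator. Below, $\llbracket\cdot\rrbracket$ denotes the indicator of a statement.

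\begin{algorithm}[ht]
\caption{Sorted Aggregating Algorithm}\label{alg:sorted}
\KwData{Game with $\lambda\le1$ and $\kappa<\infty$, prior $P_0$, $\eps\in(0,1]$.}
\KwResult{Predictions $(\g_t)$.}
Set $w_0(\theta,s)\defeq P_0(\theta)$ for $s\in[0,1)$\;
\For{every $t$}{
(1) Put $v_{t,\theta}(z)\defeq\int_0^zw_{t-1}(\theta,s)\,ds$ for $z\in[0,1]$\;
(2) Predict $\g_t$ such that, for all $\w$,\newline
\hspace*{2em}$\sum_\theta v_{t,\theta}\big(\lambda(\w,\g_t)/\kappa\big)\le\sum_\theta v_{t,\theta}\big(\lambda(\w,\xi_t(\theta))\big)$\;
(3) Put $\widetilde w_t(\theta,s)\defeq w_{t-1}(\theta,s)\big(1+\rho\llbracket s<x_t/\kappa\rrbracket-\rho\llbracket s<y_t(\theta)\rrbracket\big)$\;
(4) Let $w_t(\theta,\cdot)$ be the non-decreasing rearrangement of $\widetilde w_t(\theta,\cdot)$\;
}
\end{algorithm}

Each $\widetilde w_t(\theta,\cdot)$ is a positive step function with at most $2t+1$ pieces. Step (4) orders the pieces by height and keeps their lengths. Hence every $v_{t,\theta}$ is a finite positive combination of functions $(z-\tau)_+$, and Step (2) is possible by Definition~\ref{def:kappa}.

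\begin{theorem}[One Bound for All Risk-Averse Aggregations]\label{thm:sorted}
Let $\lambda\le1$, $\kappa<\infty$ and $\eps\in(0,1]$. Put
\[
C\defeq(1+\eps)\kappa,\qquad K(\theta)\defeq\Big\lceil\frac3\eps\ln\frac{C}{(C-1)P_0(\theta)}\Big\rceil.
\]
For every $T$, every expert $\theta$ and every risk-averse $\A$, Algorithm~\ref{alg:sorted} guarantees
\begin{equation}\label{eq:all}
\A\Big(\frac{x_1}C,\dots,\frac{x_T}C\Big)\le\A\big(y_1(\theta),\dots,y_T(\theta),\underbrace{1,\dots,1}_{K(\theta)}\big).
\end{equation}
\end{theorem}
\begin{proof}
The total weight $\sum_\theta\int_0^1w_t(\theta,s)\,ds$ starts at $1$. Step (4) does not change it. Step (3) changes it by
\[
\rho\sum_\theta\big(v_{t,\theta}(x_t/\kappa)-v_{t,\theta}(y_t(\theta))\big),
\]
which is at most $0$ by Step (2). So the total weight never exceeds $1$.

Fix $\theta$ and $\tau\in[0,1/C)$, and define
\[
\Phi_t\defeq\int_\tau^1\ln w_t(\theta,s)\,ds.
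\]
Sorting puts the largest values on $[\tau,1)$, so $\Phi_t\ge\int_\tau^1\ln\widetilde w_t(\theta,s)\,ds$. Apply Lemma~\ref{lem:prod} at each level $s$ and integrate. Since $\int_\tau^1\llbracket s<z\rrbracket\,ds=(z-\tau)_+$ for $z\in[0,1]$, we get
\[
\Phi_t-\Phi_{t-1}\ge\beta\big((x_t/\kappa-\tau)_+-(1+\eps)(y_t(\theta)-\tau)_+\big).
\]
At the start, $\Phi_0=(1-\tau)\ln P_0(\theta)$. At the end, Jensen's inequality and the bound on the total weight give
\[
\Phi_T\le(1-\tau)\ln\frac1{1-\tau}\le(1-\tau)\ln\frac C{C-1}.
\]
Summing over $t$ and using $\beta\ge\eps/3$ yields
\[
\sum_{t=1}^T(x_t/\kappa-\tau)_+\le(1+\eps)\sum_{t=1}^T(y_t(\theta)-\tau)_++K(\theta)(1-\tau).
\]
Divide by $1+\eps$ and note that $(x_t/C-\tau)_+\le(x_t/\kappa-\tau)_+/(1+\eps)$. It follows that
\[
\sum_{t=1}^T(x_t/C-\tau)_+\le\sum_{t=1}^T(y_t(\theta)-\tau)_++K(\theta)(1-\tau)_+.
\]
This also holds for $\tau\ge1/C$, where the left side vanishes. Lemma~\ref{lem:major} now gives \eqref{eq:all}.
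\end{proof}

For the uniform prior and $\kappa\ge2$ we may take $K=\lceil3\ln(2n)/\eps\rceil$. One run of the algorithm then satisfies, for all $p\ge1$ and all $k$,
\[
\|x\|_p\le C\big(\|y(\theta)\|_p^p+K\big)^{1/p},\qquad
\Top_k(x)\le C\big(\Top_k(y(\theta))+K\big).
\]
The aggregation may be chosen after the losses have been seen.

\subsection{Optimality of the universal factor}

\begin{theorem}[Optimality Among All Learners]\label{thm:lower}
In any game, let $1\le C<\kappa$. There are $\delta>0$ and a finite pool of constant experts $i$, each with a convex generator $u_i$, for which the following holds. Against any learner, the environment can ensure that at every time $T$ some expert $i$ and some $k\le T$ satisfy
\begin{align*}
\Top_k(x_1,\dots,x_T)&>C\,\Top_k\big(y_1(i),\dots,y_T(i)\big)+\delta T,\\
\sum_{t=1}^Tu_i(x_t/C)&>\sum_{t=1}^Tu_i(y_t(i))+\delta T/2.
\end{align*}
\end{theorem}
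\begin{proof}
Take triples $(\xi_i,\tau_i,\alpha_i)$ with $\sum_i\alpha_i=1$ for which \eqref{eq:kappa} has no solution. Let $\Omega_0$ and $\delta$ come from Lemma~\ref{lem:finite}. Expert $i$ always predicts $\xi_i$, and the environment picks $\w_t\in\Omega_0$ on which \eqref{eq:kappa} fails by more than $\delta$. Then at every time $T$ some $i$ satisfies
\begin{equation}\label{eq:hinge}
\sum_{t=1}^T(x_t/C-\tau_i)_+>\sum_{t=1}^T(y_t(i)-\tau_i)_++\delta T.
\end{equation}
Let $k\ge1$ be the number of positive terms on the left, and add $k\tau_i$ to both sides. The left side becomes $\Top_k(x)/C$. By \eqref{eq:top}, the right side becomes at least $\Top_k(y(i))+\delta T$. As $C\ge1$, the first claim follows.

The experts' losses are bounded on $\Omega_0$, so there is $\sigma>0$ with $\sigma y_t(i)\le\delta/2$ throughout. The second claim follows from \eqref{eq:hinge} with $u_i(z)\defeq(z-\tau_i)_++\sigma z$.
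\end{proof}

Thus, for $\lambda\le1$, the number $\kappa$ is the infimum of the factors $C\ge1$ for which a bound of the form \eqref{eq:all} can be guaranteed. The infimum stays the same if $K$ may grow like $o(T)$. It also stays the same if only convex quasi-sums, or only the sums $\Top_k$, are to be served.

\begin{remark}[Size of the Overhead]
The order $\eps^{-1}\ln n$ of $K$ cannot be improved in general. Consider the zero-one loss on $\Omega=\Gamma=\{0,1\}$. The triples $(0,0,1)$ and $(1,0,1)$ give $\kappa\ge2$, and Corollary~\ref{cor:values} below gives $\kappa\le2$. Suppose that \eqref{eq:all} holds for the sum with $C=2(1+\eps)$ and $CK\le a\ln n+b$. By Theorem~\ref{thm:joint}, $(\mathrm{id},C,a)$ is realizable. For the uniform $\mu$ this reads $a\ln\cosh((1+\eps)/a)\le\eps$, which forces $a$ to be at least of order $1/\eps$ as $\eps\to0$.
\end{remark}

\begin{remark}[Concave Generators]
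Axiom \ref{ax:schur} cannot be dropped. For the absolute loss on $[0,1]$, let two experts predict $0$ and $1$, and let the outcome be an endpoint farthest from $\g_t$. With $u(z)=z^p$ the learner's quasi-sum is at least $T^{1/p}/2$, while the better expert's is at most $(T/2)^{1/p}$. The ratio $2^{1/p-1}$ is unbounded as $p\to0$.
\end{remark}

\section{How the loss determines the universal factor}

The factor $\kappa$ is governed by relaxed triangle inequalities. The upper bound below adapts the usual triangle-inequality argument of facility location. For the offline problem of placing one facility well under several $\Top_k$ objectives, see \citet{han2022}.

\begin{lemma}[Two Triangle Inequalities]\label{lem:triangle}
Let $\lambda$ be bounded, and let each $\w$ have exactly one prediction $\g_\w$ with $\lambda(\w,\g_\w)=0$. Let $\chi$ and $\chi'$ be the least constants in $[1,\infty)$ such that, for all $\w,\w',\xi$,
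\begin{align*}
\lambda(\w',\g_\w)&\le\chi\,\max\{\lambda(\w,\xi),\lambda(\w',\xi)\},\\
\lambda(\w',\g_\w)&\le\chi'\,\big(\lambda(\w,\xi)+\lambda(\w',\xi)\big)/2,
\end{align*}
with the value $\infty$ if there is no such constant. Then $\chi\le\kappa\le\chi'\le2\chi$.
\end{lemma}
\begin{proof}
The last inequality is immediate. For the first, assume $\kappa<\infty$. Fix $\w,\w',\xi$ and let $\tau\defeq\max\{\lambda(\w,\xi),\lambda(\w',\xi)\}$. Apply \eqref{eq:kappa} with $C=\kappa$ to the triples $(\g_\w,0,\sigma)$ and $(\xi,\tau,1)$, where $\sigma>0$. At $\w$ the right side vanishes, so the solution must be $\g_\w$. At $\w'$ we then find
\[
\big(\lambda(\w',\g_\w)/\kappa-\tau\big)_+\le\sigma\lambda(\w',\g_\w).
\]
Letting $\sigma\to0$ gives $\lambda(\w',\g_\w)\le\kappa\tau$.

For the second, assume $\chi'<\infty$ and fix a family of triples. Let $F(\w,\g)$ and $G(\w)$ be the two sides of \eqref{eq:kappa} with $C=\chi'$. Each function $(z-\tau_i)_+$ is non-decreasing and convex, so
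\[
F(\w',\g_\w)\le\big(G(\w)+G(\w')\big)/2\qquad\text{for all }\w,\w'.
\]
For any $\delta>0$, an $\w$ with $G(\w)\le\inf G+\delta$ therefore gives $F(\cdot,\g_\w)\le G+\delta$. By Lemma~\ref{lem:finite}, \eqref{eq:kappa} has a solution.
\end{proof}

In such games a finite factor is thus attainable exactly when $\chi<\infty$. For many standard losses the two constants coincide. Recall that a loss on the simplex is \emph{strictly proper} if $\g=\pi$ is the only minimizer of $\E_\pi\lambda(\cdot,\g)$, for every $\pi$.

\begin{corollary}[Metric and Proper Losses]\label{cor:values}\leavevmode
\begin{enumerate}[(a)]
\item Let $\Omega=\Gamma$ be a compact metric space with metric $d$, and let $\lambda=d^p$ with $p\ge1$. Then $\kappa\le2^p$, with equality if some two distinct points have a midpoint.
\item Let $\Gamma$ be the simplex over $\Omega=[N]$, $N\ge2$. Let $\lambda$ be bounded, continuous, strictly proper and invariant under relabelling of the outcomes, with $\lambda(\w,\delta_\w)=0$. Then
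\[
\kappa=\frac{\lambda(1,\delta_2)}{\lambda\big(1,\frac12\delta_1+\frac12\delta_2\big)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Here $\g_\w=\w$. The triangle inequality and the convexity of $z^p$ give $\chi'\le2^p$. Taking for $\xi$ a midpoint of $\w\ne\w'$ gives $\chi\ge2^p$.

(b) By strict properness, $\g_\w=\delta_\w$ is the only prediction with zero loss on $\w$. Call the numerator $r$ and the denominator $h>0$. For $\w\ne\w'$, symmetry gives $\lambda(\w',\g_\w)=r$. Properness at $\pi=\frac12\delta_\w+\frac12\delta_{\w'}$ gives $(\lambda(\w,\xi)+\lambda(\w',\xi))/2\ge h$ for every $\xi$. The choice $\xi=\delta_\w$ shows $r/h\ge2$, and so $\chi'\le r/h$. At $\xi=\pi$ both losses equal $h$, so $\chi\ge r/h$.
\end{proof}

\begin{example}[Standard Bounded Losses]
On $[0,1]$, the absolute loss has $\kappa=2$ and the square loss has $\kappa=4$. For any number of classes, the Brier loss $\|\delta_\w-\g\|_2^2$ has $\kappa=4$ and the spherical loss $1-\g(\w)/\|\g\|_2$ has $\kappa=2+\sqrt2$. In these cases the proof of Lemma~\ref{lem:triangle} makes Step (2) of Algorithm~\ref{alg:sorted} explicit: predict $\g_\w$ for an outcome $\w$ that minimizes $\sum_\theta v_{t,\theta}(\lambda(\w,\xi_t(\theta)))$.
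\end{example}

\begin{example}[Log-Loss]
Let $\lambda(1,\g)=-\ln\g$ and $\lambda(0,\g)=-\ln(1-\g)$ for $\g\in[0,1]$. Then $\kappa=\infty$. To see this, fix $C\ge1$ and $0<\sigma<2^{-C}/C$, and consider the triples $(\sigma,0,1)$ and $(\frac12,\ln2,\alpha)$. At $\w=0$, condition \eqref{eq:kappa} requires $1-\g\ge(1-\sigma)^C$, hence $\g\le C\sigma$. At $\w=1$ it then requires
\[
\alpha\Big(\frac1C\ln\frac1{C\sigma}-\ln2\Big)\le\ln\frac1\sigma,
\]
which fails for large $\alpha$. By Theorem~\ref{thm:lower}, no learner is within a constant factor of the best expert for all $\Top_k$, although constant regret is possible for the sum.
\end{example}

\section{Conclusion}

The optimality theorem for one quasi-sum extends to several, with realizability replaced by its averaged form. For bounded losses, the same kind of condition gives the exact factor within which one learner can serve all risk-averse aggregations, and sorting the weights approaches that factor at a cost independent of time.

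Three questions remain open. For several non-mixable objectives our lower bound uses non-uniform priors, and we have not determined what is attainable if only uniform priors occur. For unbounded losses we do not know when the term $\eps T$ in \eqref{eq:weak} can be removed. Lastly, $\kappa$ is the optimal factor for the whole class of aggregations; we have not determined the best factor for one given non-associative aggregation.

\end{document}
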